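\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[authoryear,round]{natbib}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\numberwithin{equation}{section}
\newcommand{\lb}{\underline v}
\newcommand{\ub}{\overline v}
\newcommand{\Rev}{\mathrm{Rev}}
\newcommand{\opt}{\mathrm{opt}}
\newcommand{\kk}{\mathbf k}
\newcommand{\Val}{\mathfrak R}
\newcommand{\Fb}{\mathcal F}
\newcommand{\Gb}{\mathcal G}
\newcommand{\Ub}{\mathcal U}

\title{The Exact Maximin Value of Batched Noiseless\\ Price Experiments under Regular Demand}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent\textbf{Problem definition:} A seller knows that the distribution of buyer values is regular and supported in $[\lb,\ub]$, with $\lb>0$. In each of $m$ rounds she tests a batch of prices, $k_t$ of them in round $t$, and observes their exact conversion rates. She then commits to a possibly random price. Bahamou, Besbes and Mouchtaki compute the fraction of optimal revenue that a given data set guarantees. We ask how much the best adaptive design can guarantee.
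\textbf{Methodology/results:} When the tests are chosen deterministically, the maximin ratio is exactly $1/(1+h)$, where $h=\ln(\ub/\lb)/\prod_t(k_t+1)$. It is exactly $e^{-h}$ if the final price must also be deterministic. Nearly identical buyers give the impossibility bound. The main work is a matching design, in which $k$ simultaneous tests divide a certified bound on the log revenue loss by any factor below $k+1$.
\textbf{Managerial implications:} Under these assumptions and with $\ub/\lb=100$, a $99\%$ guarantee takes exactly $41$ prices in two rounds, $15$ in four rounds, or $9$ in nine rounds. The standard rule for ternary search uses $44$ prices in $22$ rounds. Free gradient measurements do not change the maximin ratio, and randomizing the tests is worth at most one extra round with one price.
\end{abstract}

\section{Introduction}

We consider a monopolist who tries out a few prices before settling on one. Her experiment has two costs. Every distinct price has to be implemented and shown to customers, and every round has to run long enough for demand to be measured. Testing several prices side by side saves time, but none of them can then be chosen in light of the others. To plan the experiment, she needs to know what each combination of rounds and prices is worth.

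\citet{BBM} give a way to value such data after they have been collected. From the exact conversion rates at finitely many prices, they compute the largest fraction of the optimal revenue that can be secured against all consistent value distributions. They use this quantity to value a gradient measurement, to choose a second test price, and to stop ternary search early. The savings they find numerically are large, which raises the question of how far they can be pushed by changing the tested prices as well.

Our goal is to determine this limit. It is the value of a multistage game in which the seller picks batches of prices, Nature picks conversion rates consistent with a regular distribution, and the terminal payoff is itself the value of an infinite-dimensional maximin problem. We show that the game has a closed-form value.

\subsection{Main Contributions}

Conversion rates are observed without noise throughout. Values lie in a known range $[\lb,\ub]$ with $\lb>0$, and we write $L=\ln(\ub/\lb)$.

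\medskip\noindent\textbf{The exact value of every schedule.}
For regular distributions and deterministic adaptive tests in batches of sizes $k_1,\dots,k_m$, Theorem~\ref{thm:main} shows that the maximin ratio is
\[
\left(1+\frac{L}{(k_1+1)\cdots(k_m+1)}\right)^{-1}.
\]
The formula holds for every range and every schedule. It is also the value when all buyers share one unknown valuation, so the whole regular class is exactly as hard as that special case. The value does not increase if each test reveals the demand curve locally, with all its derivatives.

\medskip\noindent\textbf{A design that gains a factor $k+1$ per round.}
With a common valuation, a test tells the seller on which side the optimal price lies, so $k$ tests leave one of $k+1$ intervals. For an arbitrary regular distribution, the optimal price can lie on either side of the best test, and two intervals remain. We show that these two intervals cannot both hide much revenue. Theorem~\ref{thm:contraction} places $k$ tests so that the sum of the two possible log gains falls by any factor below $k+1$. No constant is lost, which is what makes the formula exact.

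\medskip\noindent\textbf{Consequences for price experimentation.}
Section~\ref{sec:applications} derives the exact trade-off between rounds and prices, and bounds the benefit of randomized tests. It also shows that regularity cannot be replaced by unimodality of revenue. With two prices in each of $m$ rounds and a fixed range, the worst-case loss is of order $3^{-m}$ under regularity, at least of order $2^{-m}$ under unimodality, and of order $1/m$ with no shape assumption.

\subsection{Literature Review}

The ratio $1/(1+L)$ for a seller who knows only the range is due to \citet{EM}; see \citet{BS} for the regret criterion. Our impossibility proof combines their argument with the usual adversary for searching an interval. \citet{ABB23} characterize the value of one observed conversion rate.

The closest work is \citet{BBM}, whose model and criterion we adopt. Their theorems evaluate an arbitrary fixed data set. They optimize a second test numerically, and they describe concurrent work that gives a closed form for a deterministic version of that two-price problem. For longer experiments, their worst-case bound is that of ternary search, which gains a factor $3/2$ per pair of tests. We optimize over all designs and show that the best factor for a pair is $3$.

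A second literature studies individual purchase decisions. \citet{KL} consider cumulative regret, including the case of a common valuation. \citet{PSTW} and \citet{TWZ} determine, up to logarithmic factors, how many decisions are needed to find a near-optimal price. Those counts are driven by sampling noise, whereas we count prices and rounds. \citet{Malladi} studies robust sequential experimentation with discounted profit as the objective.

Our design also relates to one-dimensional search. Minimax plans for locating the peak of a unimodal function were found by \citet{Kiefer} for sequential evaluations and by \citet{AW} and \citet{KM} for batches. A batch of even size $k$ gains a factor of about $k/2+1$. \citet{Witzgall} remarks that concavity brings no worst-case improvement in locating the peak, and suggests measuring uncertainty in the optimal value instead. \citet{dBdH} and \citet{OH} confine the minimum of a convex function to two triangles, and give sequential methods that halve a gap every two evaluations. Our brackets are a version of their two triangles. The measure of progress, the placement of a batch, and the final price lottery are developed here.

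\section{Problem Formulation}\label{sec:formulation}

A buyer's value has distribution $F$ on $[\lb,\ub]$, where $0<\lb<\ub<\infty$. The conversion rate at price $p$ is $q_F(p)=\mathbb P(v\ge p)$, the revenue is $\Rev(p\mid F)=p\,q_F(p)$, and $\opt(F)=\max_p\Rev(p\mid F)$.

\medskip\noindent\textbf{Schedules and performance.}
A \emph{schedule} is a vector $\kk=(k_1,\dots,k_m)$ of positive integers. In round $t$, a \emph{policy} selects at most $k_t$ prices as a deterministic function of earlier observations, and then observes their conversion rates. After round $m$ it selects a lottery $\Psi$ over prices in $[\lb,\ub]$. For a class $\mathcal C$ of distributions, the maximin ratio is
\[
\Val(\mathcal C,\kk)=\sup_{\text{policies}}\ \inf_{F\in\mathcal C}\ \frac{\mathbb E_{p\sim\Psi}[\Rev(p\mid F)]}{\opt(F)}.
\]
We write $\Val^{\rm det}$ when $\Psi$ must be a single price. We write $\Val^{\rm rand}$ when the tests may also be random; then $F$ is fixed first and the expectation covers all of the seller's randomness. Finally, set
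\[
L=\ln(\ub/\lb),\qquad n(\kk)=\prod_{t=1}^m(k_t+1),\qquad h=L/n(\kk).
\]

\noindent\textbf{Distribution classes.}
The class $\Gb$ contains all distributions on $[\lb,\ub]$. The regular class $\Fb$ contains those whose revenue in quantile space, $q\mapsto q\cdot\sup\{p:q_F(p)\ge q\}$, is concave on $(0,1]$. It includes all distributions with nondecreasing virtual value and a possible atom at the top of the support, in particular uniform distributions and point masses. The class $\Ub$ contains the distributions whose revenue on $[\lb,\ub]$ is continuous, strictly increasing up to some price, and strictly decreasing after it.

\section{The Value of a Schedule}\label{sec:value}

\begin{theorem}[Exact maximin ratio]\label{thm:main}
For every $0<\lb<\ub$ and every schedule $\kk$,
\[
\Val(\Fb,\kk)=\frac1{1+h}\qquad\text{and}\qquad \Val^{\rm det}(\Fb,\kk)=e^{-h}.
\]
\end{theorem}

These values are suprema, and we construct policies that come arbitrarily close to them. The impossibility half holds even with fewer distributions and richer feedback.

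\begin{proposition}[Nature's strategy]\label{prop:nature}
Suppose that $F$ is known to be uniform on a subinterval of $[\lb,\ub]$, and that a test at $p$ reveals the germ of $q_F$ at $p$, hence all its derivatives there. No policy with schedule $\kk$ guarantees more than $1/(1+h)$. None guarantees more than $e^{-h}$ with a deterministic final price.
\end{proposition}

\citet{BBM} show that a gradient can add much to a given data set. Theorem~\ref{thm:main} and Proposition~\ref{prop:nature} show that it adds nothing to the worst-case guarantee of a well-designed experiment.

\section{Near-optimal Experiments}\label{sec:design}

We proceed in three steps. We define a certificate, called a bracket, that summarizes the data. We convert a bracket into a pricing guarantee. We then show how a batch of tests shrinks a bracket.

\paragraph{Notation.} Let $\psi(z)=-\ln(1-z)$ for $0\le z<1$. We write $|J|$ for the length of an interval $J$.

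\subsection{Brackets and Their Guarantees}

We work with reciprocal prices and reciprocal revenues. Define $g(x)=1/\Rev(1/x\mid F)$, with $g(x)=\infty$ if $x\le0$ or the revenue is zero. The seller wants to minimize $g$, and a test evaluates $g$ at one point. The next fact restates the convexity of $1/q_F$ used by \citet{ABB22}.

\begin{lemma}\label{lem:convex}
If $F$ is regular, then $g:\mathbb R\to(0,\infty]$ is convex.
\end{lemma}

\begin{definition}[Wings and brackets]\label{def:bracket}
Let $\hat y=g(\hat x)<\infty$. Fix a direction $\sigma\in\{-1,1\}$ and put $g_\sigma(s)=g(\hat x+\sigma s)$. A \emph{wing} in that direction is a triple $(W,\hat\alpha,\hat\beta)$, with $W>0$, $\hat\alpha,\hat\beta\ge0$ and $\hat\alpha+\hat\beta>0$, such that $g_\sigma\ge\hat y$ on $[W,\infty)$ and
\begin{equation}\label{eq:slopes}
g_\sigma(s)\le g_\sigma(s')+\frac{s'-s}{\hat\alpha},\qquad
g_\sigma(s')\le g_\sigma(s)+\frac{s'-s}{\hat\beta}\qquad(0\le s<s'\le W).
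\end{equation}
An inequality with a zero denominator imposes nothing. The \emph{depth} of the wing is $d=W/(\hat\alpha+\hat\beta)$. We require $d<\hat y$, and the \emph{size} of the wing is $\psi(d/\hat y)$. If $g_\sigma\ge\hat y$ on $[0,\infty)$, we also allow an \emph{empty} wing, of depth and size zero.

A \emph{bracket} at $\hat x$ consists of $\hat y$ and one wing in each direction. Its size is the sum of their sizes.
\end{definition}

The two slope bounds confine any improvement on $\hat y$ to a triangle with base $W$ and depth $d$. The size of a wing therefore bounds the gain in log revenue available on that side.

A nonempty wing is \emph{normalized} by dividing function values by $\hat y$ and distances by $\hat y(\hat\alpha+\hat\beta)$. We again call the resulting function $g$. Then $g(0)=1$, and the wing becomes $(A,\alpha,\beta)$ with $\alpha+\beta=1$, $0<A<1$ and size $\psi(A)$. On $[0,A]$, \eqref{eq:slopes} gives
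\[
g(x)\ge V(x):=\max\Big\{1-\frac x\alpha,\ 1-\frac{A-x}\beta\Big\}\ge1-A,
\]
where a term with a zero denominator is omitted. For $1-A\le z\le1$, the set $\{V\le z\}$ is the interval
\[
K(z)=[\alpha(1-z),\,A-\beta(1-z)],\qquad |K(z)|=z-(1-A)<z.
\]
Both the tests and the final lottery are built from the measure $\mu(dx)=dx/V(x)$ on $[0,A]$.

\begin{lemma}\label{lem:measure}
In a normalized wing, $\mu([0,A])=\psi(A)$. Moreover, $\mu(J)\ge\psi(|J|/z)$ for every $z\in[1-A,1]$ and every interval $J\subseteq K(z)$.
\end{lemma}

\begin{proposition}[Pricing from a bracket]\label{prop:price}
Given a bracket of size $\Phi$ at $\hat x$, the price $1/\hat x$ earns at least $e^{-\Phi}\opt(F)$. Now place a unit mass at $\hat x$ and the measure $\mu$ on each wing, and divide by $1+\Phi$. The reciprocal of a point drawn from this distribution earns at least $\opt(F)/(1+\Phi)$ in expectation.
\end{proposition}

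\subsection{Shrinking a Bracket with One Batch}

The following is our main technical result.

\begin{theorem}[Contraction]\label{thm:contraction}
Let $g:\mathbb R\to(0,\infty]$ be convex, with a known bracket of size $\Phi$. Let $k\ge1$ and $T>\Phi/(k+1)$. One can choose at most $k$ points, depending only on the bracket, $k$ and $T$, such that the values of $g$ at these points determine a bracket of size at most $T$.
\end{theorem}

The design lays the two wings end to end and cuts them into $k+1$ cells of equal $\mu$-mass. If the best test has a tested neighbor on each side, the two new wings together cost no more than one cell.

\begin{lemma}[Interior tests]\label{lem:interior}
In a normalized wing, let $0\le x_-<x_0<x_+\le A$. Suppose $g(x_0)<1$ and $g(x_0)\le g(x_\pm)$. Then these three values determine a bracket at $x_0$ of size at most $\max\{\mu([x_-,x_0]),\mu([x_0,x_+])\}$.
\end{lemma}

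The outermost test of a wing has no outer neighbor in the batch, so Lemma~\ref{lem:interior} does not cover it. We may have to move that test inward. The difficulty is that its position must be fixed before the value at its inner neighbor is known.

\begin{lemma}[Outermost test]\label{lem:last}
Fix a normalized wing and $T>0$.
\begin{enumerate}
\item[(a)] Suppose $\psi(A)=T+\rho$ with $0<\rho\le T$. There is $x_0\in(0,A)$ with $\psi(x_0)\le\rho$ such that, if $g(x_0)<1$, this value determines a bracket at $x_0$ of size at most $T$.
\item[(b)] Suppose $\mu([x_-,A])=2T$. There is $x_0\in(x_-,A)$ with $\mu([x_-,x_0])\le T$ such that, if $g(x_0)<1$ and $g(x_0)\le g(x_-)$, these two values determine a bracket at $x_0$ of size at most $T$.
\end{enumerate}
In both cases $x_0$ depends only on $A$, $\alpha$ and $T$.
\end{lemma}

Before any test, the range supplies a bracket of size arbitrarily close to $L$. Applying Theorem~\ref{thm:contraction} in each round and then Proposition~\ref{prop:price} gives the guarantees in Theorem~\ref{thm:main}.

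\section{Applications to Price Experimentation}\label{sec:applications}

\subsection{Trading rounds for prices}

\begin{corollary}\label{cor:budget}
Suppose the seller may use $m$ rounds and $N$ prices in total, choosing tests and batch sizes deterministically and adaptively. Write $N=dm+s$ with integers $d\ge0$ and $0\le s<m$. Her maximin ratio over $\Fb$ is $1/(1+L/n^*)$, where $n^*=(d+1)^{m-s}(d+2)^s$.
\end{corollary}

\citet[Section 5.3]{BBM} take $[\lb,\ub]=[0.01,1]$ and a target of $99\%$. The standard rule for ternary search then uses $44$ prices in $22$ rounds. Their stopping rule cuts this by about a factor of five on average, on sampled linear and exponential demand curves. Since $99\ln100\approx455.9$, the target can be guaranteed for every regular distribution if and only if $n^*\ge456$. Table~\ref{tab:budget} lists the resulting budgets.

\begin{table}[h]
\centering
\begin{tabular}{lccccccccc}
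\toprule
Rounds allowed&1&2&3&4&5&6&7&8&$\ge9$\\
Prices necessary and sufficient&455&41&21&15&13&11&11&10&9\\
\bottomrule
\end{tabular}
\caption{\textbf{Exact cost of a $99\%$ guarantee} (regular class, deterministic tests, $\ub/\lb=100$).}
\label{tab:budget}
\end{table}

\subsection{The value of randomized tests}

Let $\chi(z)=(1-e^{-z})/z$, which is the mean of $e^{-Z}$ for $Z$ uniform on $[0,z]$.

\begin{proposition}\label{prop:random}
For every schedule,
\[
\chi\big((1+1/k_m)h\big)\le\Val^{\rm rand}(\Fb,\kk)\le\chi(h)\le\frac1{1+h/2}.
\]
\end{proposition}

The last expression is the value of deterministic tests with one additional round of one price. Randomization is never worth more than that round. When $h$ is small and the last batch is large, it is worth nearly as much, since the loss falls from about $h$ to about $h/2$.

\subsection{The value of regularity}

\begin{proposition}\label{prop:classes}
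Let $h_\Ub=L/\prod_t\lceil k_t/2+1\rceil$ and $h_\Gb=L/(1+\sum_tk_t)$. Then
\[
\Val(\Ub,\kk)\le\frac{1+e^{-h_\Ub/4}}2,\qquad
e^{-h_\Gb}=\Val^{\rm det}(\Gb,\kk)\le\Val(\Gb,\kk)\le\chi(h_\Gb).
\]
\end{proposition}

The first bound adapts the classical block-search adversary to revenue curves. For a fixed range and a fixed batch size $k\ge2$, the loss under unimodality exceeds the loss under regularity by a factor exponential in $m$. With no shape assumption, the batch sizes add instead of multiplying.

\section{Conclusion}

For regular demand on a known positive range, with noiseless feedback and deterministic tests, a schedule matters only through $\prod_t(k_t+1)$. The resulting formula is the limit on worst-case improvements to the experiments of \citet{BBM}. Our design may test nearby prices and uses the slopes between them, so we make no claim under sampling noise. The exact value with randomized tests and a small last batch also remains open.

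\appendix

\section{Proof of Results in Section~\ref{sec:value}}

\begin{proof}[\textbf{Proof of Proposition~\ref{prop:nature}}]
Nature maintains an open interval of untested prices, initially $(\lb,\ub)$. The tests of round $t$ cut it into at most $k_t+1$ open intervals. Nature keeps the longest one on the logarithmic scale. It reports demand locally equal to $1$ at tests below that interval, and locally equal to $0$ at tests above it. The final interval $(l,u)$ satisfies $\ln(u/l)\ge h$. Every uniform distribution on an interval $[v,v+\eta]\subset(l,u)$ agrees with all reports, and has optimal revenue at least $v$.

Suppose the final lottery $\Psi$ guarantees the ratio $c$, and let $M(v)=\int_{[0,v]}p\,d\Psi(p)$. Then $M(v+\eta)\ge cv$. Letting $\eta\downarrow0$ gives $M(v)\ge cv$ on $(l,u)$. For $u'\in(l,u)$, Fubini's theorem yields
\[
1\ge\Psi([0,u'])=\frac{M(u')}{u'}+\int_0^{u'}\frac{M(v)}{v^2}\,dv\ge c\,\big(1+\ln(u'/l)\big).
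\]
Letting $u'\uparrow u$ gives $c\le1/(1+h)$.

A deterministic price above $l$ earns zero for some consistent distribution. A price at most $l$ guarantees at most $l/u\le e^{-h}$.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem~\ref{thm:main}}]
Proposition~\ref{prop:nature} gives both upper bounds. For the lower bounds we use Section~\ref{sec:design}.

Let $\hat x=1/\lb$. We have $g(x)=x$ for $x\ge\hat x$, so the right wing at $\hat x$ is empty. By convexity, $g(x')\le g(x)+x'-x$ whenever $x<x'$. Take $0<x^\circ<1/\ub$, so that $g=\infty$ on $(-\infty,x^\circ]$. Then $(\hat x-x^\circ,1,0)$ is a left wing. Its size is $\ln(\hat x/x^\circ)$, which can be made arbitrarily close to $L$.

For any $\eta>0$, applying Theorem~\ref{thm:contraction} in each round therefore produces a bracket of size at most $h+\eta$. Proposition~\ref{prop:price} gives the guarantees $1/(1+h+\eta)$ and $e^{-h-\eta}$. A price outside $[\lb,\ub]$ has known demand and need not be tested. In the final lottery it can be replaced by the nearest endpoint without lowering revenue. Let $\eta\downarrow0$.
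\end{proof}

\section{Proof of Results in Section~\ref{sec:design}}

\subsection{Brackets and Their Guarantees}

\begin{proof}[\textbf{Proof of Lemma~\ref{lem:convex}}]
The set $\{(q,R):0<q\le1,\ R>0,\ q_F(R/q)\ge q\}$ is the positive region under the revenue curve in quantile space, so it is convex. The perspective map $(q,R)\mapsto(q/R,1/R)$ preserves convexity on $R>0$. The image is $\{(x,z):x,z>0,\ q_F(1/x)\ge x/z\}$, which is the epigraph of $g$.
\end{proof}

\begin{proof}[\textbf{Proof of Lemma~\ref{lem:measure}}]
Let $J=[s,s']\subseteq K(z)$. Comparing term by term,
\[
V(x)\le\max\Big\{z-\frac{x-s}\alpha,\ z-\frac{s'-x}\beta\Big\}\qquad(x\in J).
\]
The right side falls linearly from $z$ to $z-|J|$ over a length $\alpha|J|$, and rises back over a length $\beta|J|$. Its reciprocal has integral $(\alpha+\beta)\ln\frac z{z-|J|}=\psi(|J|/z)$. Equality holds for $z=1$ and $J=[0,A]$.
\end{proof}

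\begin{proof}[\textbf{Proof of Proposition~\ref{prop:price}}]
The lottery has total mass one by Lemma~\ref{lem:measure}. Both claims are immediate if $\hat x$ minimizes $g$. Otherwise a minimizer $x^*$ lies in a nonempty wing. Normalize that wing and let $g^*=g(x^*)<1$. The ratio earned at $\hat x$ is $g^*\ge1-A\ge e^{-\Phi}$.

Since $x^*\in K(g^*)$, for every $z\in[g^*,1]$ we have
\begin{equation}\label{eq:sublevel}
J^*(z):=[x^*-\alpha(z-g^*),\,x^*+\beta(z-g^*)]\subseteq K(z),\qquad g\le z\ \text{ on }J^*(z).
\end{equation}
The second statement follows from \eqref{eq:slopes}. Using $V\le g$, and parametrizing the two sides of $x^*$ by $z$,
\[
\int_0^A\frac{d\mu}g\ge\int_{J^*(1)}\frac{dx}{g(x)^2}\ge(\alpha+\beta)\int_{g^*}^1\frac{dz}{z^2}=\frac1{g^*}-1.
\]
The unit mass at $\hat x$ contributes $1$. The total is at least $1/g^*$, which is the normalized optimal revenue. Dividing by $1+\Phi$ completes the proof.
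\end{proof}

\subsection{Proof of Theorem~\ref{thm:contraction}}

We first derive the theorem from Lemmas~\ref{lem:interior} and~\ref{lem:last}, and then prove the lemmas.

\begin{proof}[\textbf{Proof of Theorem~\ref{thm:contraction}}]
Assume $\Phi>0$, since otherwise no test is needed.

\emph{Step 1: allocating the tests.} Multiplying $\hat\alpha$ and $\hat\beta$ by a common factor below one preserves \eqref{eq:slopes}. In this way the size of a nonempty wing can be raised to any larger value. Raise the sizes so that they sum to $(k+1)T$. If both wings are nonempty, the possible splits form a nondegenerate interval, and we choose one in which neither size is a multiple of $T$.

Write the size of each nonempty wing as $\ell T+\rho$, with $\ell\ge0$ an integer and $0<\rho\le T$. Over the nonempty wings, the numbers $\ell$ sum to $k$ and the numbers $\rho$ sum to $T$.

\emph{Step 2: placing the tests.} Normalize each wing and place $\ell$ tests $x_1<\dots<x_\ell$ in it. If $\ell=1$, use Lemma~\ref{lem:last}(a). If $\ell\ge2$, define $x_j$ for $j<\ell$ by $\mu([0,x_j])=\rho+(j-1)T$. Then $\mu([x_{\ell-1},A])=2T$, and we take $x_\ell$ from Lemma~\ref{lem:last}(b).

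\emph{Step 3: no test improves on $\hat x$.} In a wing with $\ell\ge1$, convexity gives $g\ge1$ on $[x_1,\infty)$. Hence $(x_1,\alpha,\beta)$ is a wing, of size $\psi(x_1)$. This is at most $\rho$, by Lemma~\ref{lem:last}(a) if $\ell=1$ and by Lemma~\ref{lem:measure} with $z=1$ if $\ell\ge2$. A wing with $\ell=0$ already has size $\rho$. The new bracket has size at most $T$.

\emph{Step 4: some test improves on $\hat x$.} Let $x_j$ be a test with the smallest value, and work in its wing. If $j=\ell$, apply Lemma~\ref{lem:last}. If $j<\ell$, its neighbors are $x_{j+1}$ and either $x_{j-1}$ or the point $0$. Both adjacent intervals have $\mu$-mass at most $T$, so Lemma~\ref{lem:interior} applies.
\end{proof}

\subsection{Interior Tests}

The following inequality expresses the trade-off between the two sides of the best test.

\begin{lemma}\label{lem:algebra}
Let $a,b,e,f,\alpha,\beta\ge0$, with $a+b<1$ and $\alpha+\beta=1$. Then
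\[
\psi\Big(\frac{af}{f+b}\Big)+\psi\Big(\frac{be}{e+a}\Big)\le\max\big\{\psi(a)+\alpha\ln(1+e),\ \psi(b)+\beta\ln(1+f)\big\},
\]
where a fraction with zero numerator is zero. If $\beta=0$, the inequality also holds for $f=\infty$, with $af/(f+b)=a$ and $\beta\ln(1+f)=0$.
\end{lemma}

\begin{proof}
If one of $a,b,e,f$ is zero, one term on the left vanishes and the other is at most $\psi(a)$ or $\psi(b)$. The case $f=\infty$ follows by a limit. So let all four be positive and finite.

The left side equals $\psi(\tau)$, where $1-\tau=(1-\frac{af}{f+b})(1-\frac{be}{e+a})$. Put
\[
Z=(e+a)(f+b),\qquad P=f+\frac{b-a}{1-a},\qquad Q=e+\frac{a-b}{1-b}.
\]
Expanding gives
\begin{gather}
(\tau-a)Z=b\big[(1-a)eP-a^2\big],\qquad(\tau-b)Z=a\big[(1-b)fQ-b^2\big],\label{eq:id1}\\
Z=b(1+e)P+a(1+f)Q+(1-a-b)PQ+ab.\label{eq:id2}
\end{gather}
Suppose the claim fails. Since $(1-z)^\alpha\le1-\alpha z$ on $[0,1]$,
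\[
1-\tau<(1-a)(1+e)^{-\alpha}\le(1-a)\Big(1-\frac{\alpha e}{1+e}\Big).
\]
Thus $\tau-a>\alpha(1-a)e/(1+e)$, and \eqref{eq:id1} gives $\alpha Z<b(1+e)P$. By symmetry, $\beta Z<a(1+f)Q$. Hence $P,Q>0$ and $Z<b(1+e)P+a(1+f)Q$. This contradicts \eqref{eq:id2}.
\end{proof}

\begin{proof}[\textbf{Proof of Lemma~\ref{lem:interior}}]
Let $y=g(x_0)$, $e=g(x_-)-y$ and $f=g(x_+)-y$. Convexity gives $g(x_-)\le1$, so $e$ is finite. By \eqref{eq:slopes}, $f=\infty$ is possible only if $\beta=0$, and then we read $\beta f$ as zero. Define
\[
a=x_0-x_--\alpha e,\qquad b=x_+-x_0-\beta f.
\]
Both are nonnegative by \eqref{eq:slopes}. From $g(x_\pm)\ge V(x_\pm)$ we get $x_0-a\ge\alpha(1-y)$ and $x_0+b\le A-\beta(1-y)$. Therefore
\begin{equation}\label{eq:inside}
[x_0-a,x_0+b]\subseteq K(y),\qquad a+b<y.
\end{equation}

\emph{Step 1: the new bracket.} We have $g\ge y$ on $[x_-,x_0-a]$ and on $[x_0+b,x_+]$ by \eqref{eq:slopes}, and outside $[x_-,x_+]$ by convexity. Convexity also shows that $g$ falls at rate at most $f/(x_+-x_0)$ as one moves left from $x_0$, and at rate at most $e/(x_0-x_-)$ as one moves right. Hence
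\[
\Big(a,\ \frac{x_+-x_0}f,\ \alpha\Big)\qquad\text{and}\qquad\Big(b,\ \frac{x_0-x_-}e,\ \beta\Big)
\]
are a left and a right wing at $x_0$. The left wing is taken empty if $a=0$ or $f=0$, and the right wing if $b=0$ or $e=0$. Since $\alpha+\beta=1$, the depths are $af/(f+b)$ and $be/(e+a)$.

\emph{Step 2: its size.} Apply Lemma~\ref{lem:algebra} to $(a,b,e,f)/y$. The size is at most
\[
\max\big\{\psi(a/y)+\alpha\ln(1+e/y),\ \psi(b/y)+\beta\ln(1+f/y)\big\}.
\]
By \eqref{eq:inside} and Lemma~\ref{lem:measure}, $\mu([x_0-a,x_0])\ge\psi(a/y)$. The interval $[x_-,x_0-a]$ has length $\alpha e$, and the convex function $V$ is at most $y+e$ and $y$ at its two ends. Bounding $V$ by the chord gives $\mu([x_-,x_0-a])\ge\alpha\ln(1+e/y)$. So the first entry of the maximum is at most $\mu([x_-,x_0])$. In the same way, the second is at most $\mu([x_0,x_+])$.
\end{proof}

\subsection{The Outermost Test}

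\begin{proof}[\textbf{Proof of Lemma~\ref{lem:last}}]
In part (a) set $x_-=0$, so that $\mu([x_-,A])\le2T$ in both parts. Put
\[
r=\exp(T),\qquad\kappa=1-\frac1r,\qquad\gamma=\alpha+\frac\beta{r+1}.
\]
If $g(x_0)<1$, the value $G=g(x_-)$ lies in $[V(x_-),1]$ by convexity. For each $G$ in this range define
\[
D=A-\beta(1-G)-x_-,\qquad\Lambda=G-D,\qquad t=G/\Lambda.
\]
Since $[x_-,x_-+D]\subseteq K(G)$, we have $\Lambda>0$. Lemma~\ref{lem:measure} gives $\ln t=\psi(D/G)\le2T$, that is, $t\le r^2$.

\emph{Step 1: the new bracket.} Let $x_0=x_-+w$ with $0<w<A-x_-$. Suppose that $y=g(x_0)$ satisfies $y<1$ and $y\le G$. Put
\[
e=G-y,\qquad a=w-\alpha e,\qquad b=A-\beta(1-y)-x_0.
\]
Here $a\ge0$ by \eqref{eq:slopes}, $b\ge0$ because $x_0\in K(y)$, and \eqref{eq:inside} holds as before. We again have $g\ge y$ on $(-\infty,x_0-a]$. We also have $g\ge y$ on $[x_0+b,\infty)$, because $g\ge V$ on $[0,A]$ and $g\ge1$ on $[A,\infty)$. Thus $(a,\beta,\alpha)$ is a left wing at $x_0$, taken empty if $a=0$. Likewise $(b,w/e,\beta)$ is a right wing, taken empty if $be=0$. The bracket has size
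\[
S=\psi\Big(\frac ay\Big)+\psi\Big(\frac{be}{y(e+a)}\Big).
\]
Set $X=e+a=w+\beta e$ and $Y=De/X$. Then $b=D-X$, both $X$ and $Y$ lie in $[0,D]$, and
\[
y=G-\frac{XY}D,\qquad y-a=G-X,\qquad y-\frac{be}{e+a}=G-Y.
\]
Consequently,
\begin{equation}\label{eq:XY}
\exp(S)=E(X,Y):=\frac{(G-XY/D)^2}{(G-X)(G-Y)},\qquad w=X\Big(1-\frac{\beta Y}D\Big).
\end{equation}
Lemma~\ref{lem:algebra}, with weights $(1,0)$ and $f=\infty$, also gives
\begin{equation}\label{eq:crude}
S\le\max\{\psi(a/y)+\ln(G/y),\ \psi(b/y)\}=\max\{\psi(X/G),\ \psi(b/y)\}.
\end{equation}

\emph{Step 2: the two ways to fail.} On $[0,D]^2$ the function $E$ is symmetric. It is convex in each variable separately, being the square of an affine function divided by a positive affine function. Also
\[
E(X,0)=\frac G{G-X},\qquad E(X,D)=\frac{G-X}\Lambda.
\]
Both values are at most $t$. So if $t\le r$, then $S\le T$ for every $w$.

Assume $t>r$, and put $\theta=G-r\Lambda$ and $\Theta=\kappa G$. From $r<t\le r^2$ we get $0<\theta\le\Theta<D$. For $X\in[\theta,\Theta]$ both displayed values are at most $r$. Hence $E\le r$ whenever either coordinate lies in $[\theta,\Theta]$. Since $E(0,0)=E(D,D)=1$, we have $E\le r$ at all corners of the squares $[0,\Theta]^2$ and $[\theta,D]^2$, and therefore on both squares. Using \eqref{eq:XY}, the inequality $S>T$ is possible only in two cases:
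\begin{align*}
\text{(I)}\quad&X>\Theta\text{ and }Y<\theta,&&\text{which forces } w>w^+(G):=\Theta(1-\beta\theta/D);\\
\text{(II)}\quad&X<\theta\text{ and }Y>\Theta,&&\text{which forces } w<w^-(G):=\theta(1-\beta\Theta/D).
\end{align*}
Rewriting these thresholds and using $t\le r^2$,
\begin{equation}\label{eq:thresholds}
w^-(G)=\theta\Big(\alpha+\beta\frac{t-r}{r(t-1)}\Big)\le\gamma\theta\le\gamma\kappa G\le\kappa G\Big(\alpha+\beta\frac{r-1}{t-1}\Big)=w^+(G).
\end{equation}

\emph{Step 3: part (a).} Here $G=1$, $t=\exp(T+\rho)>r$ and $\psi(\theta)=\rho$. Take $x_0=w=\gamma\theta$. By \eqref{eq:thresholds}, neither failure can occur. Moreover $\psi(x_0)\le\rho$, because $\gamma\le1$.

\emph{Step 4: the thresholds are compatible.} Let $\mathcal T$ be the set of $G\in[V(x_-),1]$ for which $t>r$. We claim that
\begin{equation}\label{eq:compatible}
w^-(G')\le w^+(G)\qquad\text{for all }G,G'\in\mathcal T.
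\end{equation}
For $G'\le G$ this follows from \eqref{eq:thresholds}. Let $G<G'$, and let $D,\Lambda,t$ refer to $G$. Put $\delta=1-G/G'$ and $s=1-\beta\delta$. The interval of length $\beta(G'-G)$ that starts at $x_-+D$ lies in $K(G')$. Applying Lemma~\ref{lem:measure} to it and to $[x_-,x_-+D]$ gives $\ln t+\psi(\beta\delta)\le2T$, that is, $t\le r^2s$.

What remains is algebra. By homogeneity take $G'=1$, so that $G=1-\delta$. The quantities for $G'$ are $\Lambda'=\Lambda+\alpha\delta$ and $\theta'=1-r\Lambda'>0$, and
\[
w^-(G')=\theta'\Big(\alpha+\frac{\beta\theta'}{r-1+\theta'}\Big).
\]
Lowering $\Lambda$ raises this expression and lowers the expression for $w^+(G)$ in \eqref{eq:thresholds}. It therefore suffices to treat $t=r^2s$. Define
\[
\omega=\frac{t-1}{r-1}\in(1,r+1],\qquad\nu=\frac{\alpha\delta}s,\qquad j=1-\omega\nu.
\]
Then $G=s(1-\nu)$, $\Lambda=(1-\nu)/r^2$ and $\theta'=\kappa j$. In particular $0<j\le1-\nu\le1$, and
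\[
\frac{w^+(G)-w^-(G')}\kappa=\alpha(G-j)+\beta\Big(\frac G\omega-\frac{j^2}{r+j}\Big).
\]
Since $G\ge sj$, we have $\alpha(G-j)\ge-\alpha(1-s)j=-\beta s\nu j$. It is thus enough to show that $G/\omega-s\nu j\ge j^2/(r+j)$.

Put $\zeta=1-1/\omega\in[0,\frac r{r+1}]$. Using $\nu=(1-j)/\omega$ and $s/\omega=(r-\zeta)/r^2$,
\[
\frac G\omega-s\nu j=\frac{(r-\zeta)\big(j^2+(1-j)\zeta\big)}{r^2}.
\]
For fixed $j$ the right side is concave in $\zeta$, so we check the two endpoints. At $\zeta=0$ it equals $j^2/r\ge j^2/(r+j)$. At $\zeta=r/(r+1)$ it equals
\[
\frac{j^2}{r+1}+\frac{(1-j)r}{(r+1)^2}\ \ge\ \frac{j^2}{r+1}+\frac{(1-j)j^2}{(r+1)(r+j)}=\frac{j^2}{r+j},
\]
where we used $j^2/(r+j)\le1/(r+1)$ and $r>1$. This proves \eqref{eq:compatible}.

\emph{Step 5: part (b).} Define $w_\mu$ by $\mu([x_-,x_-+w_\mu])=T$, and take
\[
w=\min\Big\{w_\mu,\ \inf_{G\in\mathcal T}w^+(G)\Big\},
\]
with $\inf\emptyset=\infty$. By \eqref{eq:thresholds} the infimum is at least $\gamma\kappa(1-A)$, so $w>0$. This choice gives $\mu([x_-,x_0])\le T$ and excludes failure (I).

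If $w$ equals the infimum, \eqref{eq:compatible} excludes failure (II). Otherwise $w=w_\mu$, and Lemma~\ref{lem:measure} gives $\psi(b/y)\le\mu([x_0,A])=T$. In case (II) we also have $X<\kappa G$, so $\psi(X/G)<T$. Then \eqref{eq:crude} gives $S\le T$. Hence $S\le T$ in all cases.
\end{proof}

\section{Proof of Results in Section~\ref{sec:applications}}

\begin{proof}[\textbf{Proof of Corollary~\ref{cor:budget}}]
Among nonnegative integers $k_1,\dots,k_m$ with sum at most $N$, the product $\prod_t(k_t+1)$ is largest when they sum to $N$ and differ by at most one. It then equals $n^*$. Theorem~\ref{thm:main}, with empty rounds omitted, gives the guarantee. Nature's strategy in Proposition~\ref{prop:nature} does not use future batch sizes. It therefore leaves an interval of logarithmic length at least $L/n^*$ against adaptive sizes as well.
\end{proof}

\begin{proof}[\textbf{Proof of Proposition~\ref{prop:random}}]
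\emph{Upper bounds.} Let $F$ be a point mass at $v$, with $\ln(v/\lb)$ uniform on $[0,L]$. Condition on all of the seller's randomness. Round $t$ has at most $k_t+1$ possible outcomes, so the final price takes at most $n=n(\kk)$ values. List them as $p_1\le\dots\le p_n$, with repetitions if needed, and put $p_{n+1}=\ub$.

The ratio is zero for $v<p_1$, and at most $p_i/v$ for $v\in[p_i,p_{i+1})$. With $d_i=\ln(p_{i+1}/p_i)$, its mean is at most $L^{-1}\sum_i(1-e^{-d_i})$. This is at most $\chi(h)$, by concavity and $\sum_id_i\le L$. The inequality $\chi(h)\le1/(1+h/2)$ is equivalent to $\tanh(h/2)\le h/2$.

\emph{Lower bound.} Fix $\eta>0$. After $m-1$ rounds, our design gives a bracket of size $\Phi\le(k_m+1)h+\eta$. We may assume that $\hat x$ is not optimal, so $\Phi>0$. Use $\mu$ to identify the two wings, laid end to end, with $[0,\Phi]$. Let $T=\Phi/k_m$, and test at $U+iT$ for $0\le i<k_m$, with $U$ uniform on $[0,T)$. Post the best price among these tests and $\hat x$.

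Normalize the wing that contains a minimizer, and let $g^*$ be the minimum. The loss in log revenue never exceeds $\ln(1/g^*)$. For $0<s<\min\{T,\ln(1/g^*)\}$, the interval $J^*(g^*e^s)$ of \eqref{eq:sublevel} has $\mu$-mass at least $s$ by Lemma~\ref{lem:measure}. It contains a test with probability at least $s/T$, and then the log loss is at most $s$. So the log loss is stochastically dominated by a uniform variable on $[0,T]$, and the expected ratio is at least $\chi(T)$. Let $\eta\downarrow0$.
\end{proof}

\begin{proof}[\textbf{Proof of Proposition~\ref{prop:classes}}]
Use the coordinates $z=\ln(p/\lb)\in[0,L]$ and $\varphi(z)=\ln(\Rev(p\mid F)/\lb)$. Every continuous piecewise linear $\varphi$ with $\varphi(0)=0$ and slopes at most $1$ comes from a distribution, since the demand $e^{\varphi(z)-z}$ is then nonincreasing.

\emph{Unimodal class.} Fix a small $\eta>0$. Nature maintains such a function $\varphi$, strictly unimodal, with values in $[0,\eta)$ and consistent with all answers. It also maintains an interval $(l,u)$ that contains the peak $c$ and no other tested point. It starts with a low tent on $(0,L)$.

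Nature can move the peak to any other point $c'\in[l+\eta,u)$ without changing past answers. On the component of $(l,u)\setminus\{c\}$ containing $c'$, it replaces $\varphi$ by two linear pieces that meet at $c'$, slightly above $\varphi(c)$. If $c'<c$, the rising piece gains less than $\eta$ over a length at least $\eta$. If $c'>c$, its gain can be made arbitrarily small. In both cases the slopes remain at most $1$.

In round $t$, the new tests and $c$ cut $(l+\eta,u)$ into at most $k_t+2$ pieces; add an arbitrary cut if there is none. Some two adjacent pieces have total length at least $(u-l-\eta)/\lceil k_t/2+1\rceil$. Nature moves the peak to their common endpoint, keeps their union as the new interval, and answers according to $\varphi$.

The final interval has length at least $h_\Ub-m\eta$. Split the longer side of the peak into two open halves. The final lottery gives probability at most $1/2$ to one of them, say $I$, and $|I|\ge(h_\Ub-m\eta)/4$. Move the peak to the midpoint of $I$. Then change $\varphi$ on $I$ only, so that it rises with slope $1$ over a length $|I|-\eta$ and returns linearly to its old value. The resulting distribution is in $\Ub$ and agrees with all answers. Its maximum of $\varphi$ is at least $|I|-\eta$, while $\varphi<\eta$ outside $I$. The ratio is therefore at most $(1+e^{2\eta-|I|})/2$. Let $\eta\downarrow0$.

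\emph{General class.} Nature answers according to $\varphi\equiv0$, the equal-revenue distribution. Some interval $(l,l+h_\Gb)\subseteq[0,L]$ remains untested. Move all of its probability mass to one point $z$, chosen uniformly in it. This changes no answer.

A log price $w$ outside the interval loses $z-l$ in log revenue. One inside loses $z-w$ if $w\le z$, and $z-w+h_\Gb$ otherwise. For every $w$, the log loss is thus uniform on $[0,h_\Gb]$. Hence no lottery guarantees more than $\chi(h_\Gb)$, and no single price guarantees more than $e^{-h_\Gb}$.

Conversely, test the log prices $ih_\Gb$ for $1\le i\le\sum_tk_t$, and post the best price among these and $\lb$. Rounding an optimal price down to this grid does not lower demand and loses at most a factor $e^{-h_\Gb}$ in price.
\end{proof}

\end{document}
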